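# Sublinear time bounds of two-phase and multi-phase algorithms for L-convex function minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The two-phase algorithm for L♮-convex function minimization takes a number of rounds linear in the distance to a minimizer. We obtain sublinear bounds for algorithms with few monotone phases, assuming that a box of side $\mu$ containing a minimizer is known. For a function of $n$ variables with slopes at most $m$, two phases and $O\big((m/\varepsilon)\sqrt{\mu\log(2n)\log(2\mu)}\big)$ rounds give an integer point with a subgradient of maximum norm at most $\varepsilon$. This point is a minimizer if the function is integer-valued and $\varepsilon<1/n$. With $k$ phases the exponent of $\mu$ is $1/k$, which is optimal. For smooth L♮-convex functions, $O(\log\log(\mu/\varepsilon))$ phases attain the accelerated rate $\sqrt{\mu/\varepsilon}$ up to logarithmic factors.

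## 1 Introduction and Results

Iterative auctions raise the following question: how quickly can an L♮-convex function be minimized if the trial point may reverse its direction only once, or only a few times?

A function $g:\mathbb Z^n\to\mathbb R$ is *L♮-convex* [12] if

$$g(p)+g(q)\ge g((p+\lambda)\wedge q)+g(p\vee(q-\lambda)) \tag{1.1}$$

for all $p,q\in\mathbb Z^n$ and integers $\lambda\ge0$. Here $\wedge$ and $\vee$ are the componentwise minimum and maximum, and a scalar added to a vector is added to every component. A convex function on $\mathbb R^n$ is *L♮-convex* if (1.1) holds for all real $p,q$ and $\lambda\ge0$. The convex extension of an L♮-convex function on $\mathbb Z^n$ is L♮-convex and is linear on each simplex of the standard triangulation [12, Chapter 7]. We identify a function with this extension.

Let $N=\{1,\dots,n\}$ and $H=1+\frac12+\dots+\frac1n$. For $X\subseteq N$, we write $\chi_X$ for the characteristic vector and $v(X)=\sum_{j\in X}v(j)$. We write $v^+=v\vee0$, and $[\,\cdot\,]_a^b$ for componentwise truncation to $[a,b]$.

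In one *round*, an algorithm announces a vector $p\in\mathbb R^n$ and learns the set $Z(p)=-\partial g(p)$, which corresponds to excess demand. It does not learn function values. All algorithms are deterministic and output their last announced vector.

An algorithm has *$k$ phases* if its sequence of announced vectors consists of at most $k$ consecutive pieces, sharing endpoints, each of which is componentwise nondecreasing or nonincreasing. The restriction applies to every query, so line searches are not free. We call $p$ an *$\varepsilon$-minimizer* if $\|z\|_\infty\le\varepsilon$ for some $z\in Z(p)$. This is equivalent to

$$g(p)\le g(q)+\varepsilon\|q-p\|_1\qquad(q\in\mathbb R^n).\tag{1.2}$$

The algorithm TwoPhase makes steepest descent moves $p\to p+\chi_X$ while they decrease $g$, and then makes steepest descent moves $p\to p-\chi_X$. It fits our model, because $Z(p)$ determines all differences $g(p\pm\chi_X)-g(p)$ at an integer point. Murota and Shioura, building on [10, 15], proved tight bounds for it that imply the following.

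**Proposition 1.1** ([13, Theorems 1.1 and 3.1]) *Suppose that an L♮-convex function on $\mathbb Z^n$ has an integer minimizer within $\ell_\infty$-distance $\lambda$ of the initial vector. Then TwoPhase, with its phases in either order, reaches a minimizer after at most $4\lambda$ updates.*

Unit steps cannot beat a linear bound. Longer steps overshoot, and an overshoot in one component pulls the others after it. We show that this feedback can be controlled at a cost that is only logarithmic in $n$.

Suppose that we know $p^\circ\in\mathbb Z^n$ and a positive integer $\mu$ such that the box $[p^\circ,p^\circ+\mu]$ contains a minimizer. Suppose also that

$$|g(p+\chi_{\{j\}})-g(p)|\le m\qquad(p\in\mathbb Z^n,\ j\in N).\tag{1.3}$$

For an integer $k\ge2$ and $0<\varepsilon\le m$, put

$$\gamma=\frac{\varepsilon}{4k},\quad \kappa=\frac{\gamma}{4m^2},\quad W=\log(2\mu),\quad \Lambda=\frac{4H(W+2)}{\kappa\gamma},\quad T=\big\lceil\Lambda^{1-1/k}\mu^{1/k}\big\rceil .$$

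**Procedure Pass$(\theta,s,T')$**

- Step P0: Set $w:=0\in\mathbb R^n$, and repeat Steps P1 and P2 $T'$ times.
- Step P1: Increase each $p(j)$ by $s/(1+e^{-w(j)})$. Announce $p$ and take any $z\in Z(p)$.
- Step P2: Set $w:=[\,w+\kappa(z-\theta)\,]_{-W}^{W}$.

**Algorithm MultiPhase**

- Step 0: Set $p:=p^\circ$ and $r:=\mu$. If $\mu\le\Lambda$, go to Step 2.
- Step 1: For $i=1,\dots,k-1$, do the following. For odd $i$ move upward as written. For even $i$ move downward, by applying the same instructions to the vector $-p$ and the function $q\mapsto g(-q)$.
  - Set $s:=r/T$ and $\theta:=(4i-2)\gamma$.
  - Run Pass$(-\theta,s,T)$ and then Pass$(\theta,s,2T)$.
  - Set $r:=\Lambda s$ and $p:=p+r/4$, and announce $p$.
- Step 2: Round $p$ to an integer vector $c$ in the current direction (upward if Step 1 was skipped). Apply TwoPhase to $g+\varepsilon\|\cdot-c\|_1$ from $c$, starting in that direction.

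**Theorem 1.2** *Let $g:\mathbb Z^n\to\mathbb R$ be an L♮-convex function that satisfies (1.3) and has a minimizer in $[p^\circ,p^\circ+\mu]$. Then MultiPhase has $k$ phases and outputs an integer $\varepsilon$-minimizer after*

$$O\big(k\,\Lambda^{1-1/k}\mu^{1/k}\big)\ \text{ rounds, where }\ \Lambda=O\big((km/\varepsilon)^2\log(2n)\log(2\mu)\big).$$

*For $k=2$ this is $O\big((m/\varepsilon)\sqrt{\mu\log(2n)\log(2\mu)}\big)$. If $g$ is integer-valued and $\varepsilon<1/n$, the output is a minimizer.*

The exponent $1/k$ is optimal, by the counting argument familiar from the egg-dropping puzzle.

**Example 1.3** Let $n=1$, $\varepsilon<1$, and $g(p)=|p-a|$ with an unknown $a\in\{0,\dots,\mu\}$. Consider a $k$-phase algorithm that uses at most $t$ rounds. Until it announces $a$, it sees only the signs of $p-a$, so this sequence of signs determines $a$. The sequence has at most $k$ constant runs, since otherwise $k+1$ moves in alternating directions would occur. It is specified by its first sign and the ends of its runs. Hence

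$$\mu+1\le2\sum_{i=0}^k\binom{t-1}{i}\le2t^k,$$

and $t=\Omega(\mu^{1/k})$. □

A variant of the algorithm needs no bound on the slopes when $g$ is smooth. We call $g:\mathbb R^n\to\mathbb R$ *smooth* if it is differentiable and each $\partial_jg$ is 1-Lipschitz in $p(j)$. Let

$$a_k=\frac{2^{k-1}}{2^k-1},\qquad\text{so that }\ a_1=1,\quad a_2=\tfrac23,\quad a_3=\tfrac47,\ \dots$$

**Theorem 1.4** *Let $k\ge1$ and $0<\varepsilon\le\mu$. Given a box of side $\mu$ containing a minimizer of a smooth L♮-convex function, a $k$-phase algorithm finds an $\varepsilon$-minimizer in*

$$O\Big(k^{3/2}\sqrt{\log(2n)}\;(\mu/\varepsilon)^{a_k}\,\log(2k\mu/\varepsilon)\Big)$$

*rounds. It tolerates an error of $\varepsilon/(32k)$ in each reported partial derivative.*

For $k=\lceil\log_2\log_2(4\mu/\varepsilon)\rceil$ we have $(\mu/\varepsilon)^{a_k}\le2\sqrt{\mu/\varepsilon}$. In high dimension and with inexact reports, further phases save at most logarithmic factors.

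**Proposition 1.5** *Let $0<\delta\le\varepsilon\le\mu$. For some $n$ polynomial in $\mu/\delta$, every algorithm for the problem of Theorem 1.4 that tolerates errors of size $\delta$ needs $\Omega(\sqrt{\mu/\varepsilon})$ rounds in the worst case, regardless of its number of phases.*

## 2 Motivation from Auction Theory

Auction designers want prices that rarely change direction, and they also want few rounds. The two-phase auctions of Andersson–Erlanson [2] and Murota–Shioura–Yang [15] pursue both aims by starting from a forecast of the equilibrium prices. Their duration is proportional to the forecast error. Later work reduces the computation in each round [8] or widens the choice of goods whose prices are raised [14], but keeps unit steps.

The faster methods known to us give up monotonicity or use more information:

- Scaling [10] and cutting-plane methods [17] depend logarithmically on $\mu$, but reverse direction repeatedly. Their bounds are at least linear in $n$.
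- Long-step algorithms [18] need exact step lengths, which the demand at the current prices does not reveal.
- The algorithm of Bei–Garg–Hoefer [4] for exchange markets has ascending iterates, but finds them by binary search.

Large ascending increments appear in the approximate auction of Demange–Gale–Sotomayor [7] for unit-demand bidders. Its error bound is proportional to the increment and can grow linearly with the number of goods.

Consider $m$ bidders and $n$ goods, with $b(j)\in\{1,\dots,m\}$ units of good $j$. Bidder $i$ has a monotone gross-substitutes valuation $f_i:2^N\to\mathbb Z$. Equilibrium prices are the minimizers of the Lyapunov function [3]

$$L(p)=\sum_{i=1}^m\max_{X\subseteq N}\{f_i(X)-p(X)\}+\langle b,p\rangle .$$

This is the convex extension of an integer-valued L♮-convex function [12, 15], and it satisfies (1.3). Let $D(p)$ be the set of aggregate demands $\sum_i\chi_{X_i}$, where each $X_i$ is optimal for bidder $i$ at $p$. Then $Z(p)=\operatorname{conv}D(p)-b$.

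In Procedure Pass, each bidder need report only one demanded set. The excess demand for a good then adjusts the *increment* of its price. Overdemanded sets are computed only in Step 2.

**Corollary 2.1** *Let $0<\varepsilon<1$ and $p^\circ\in\mathbb Z^n_+$, and suppose that $[p^\circ,p^\circ+\mu]$ contains an equilibrium price vector. There is an auction with one ascending and one descending phase that ends after $O\big((m/\varepsilon)\sqrt{\mu\log(2n)\log(2\mu)}\big)$ rounds at nonnegative integer prices. At these prices the bidders have optimal sets for which demand equals supply for all but at most $\varepsilon n$ goods, and differs from it by one unit for each remaining good. For $\varepsilon<1/n$ the outcome is a Walrasian equilibrium.*

*Proof* Apply Theorem 1.2 to $L$ with $k=2$. Lowering $p(j)$ from $0$ to $-1$ increases $L+\varepsilon\|\cdot-c\|_1$ by $m-b(j)+\varepsilon>0$, so no steepest descent move makes a price negative.

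At the output $p$, some $y\in\operatorname{conv}D(p)$ satisfies $\|y-b\|_\infty\le\varepsilon$. The set $D(p)$ is M♮-convex, and hence integrally convex [12]. Thus $y$ is a convex combination of vectors $x\in D(p)$ with $\lfloor y\rfloor\le x\le\lceil y\rceil$. The vectors with $x(j)\ne b(j)$ have total weight $|y(j)-b(j)|\le\varepsilon$. Therefore one of the vectors differs from $b$ in at most $\varepsilon n$ components. □

For a fixed number of bidders, every market can thus be cleared to within one unit in $O\big(\sqrt{\mu\log(2n)\log(2\mu)}\big)$ rounds, with a single reversal of prices.

## 3 Proof

We derive both theorems from a result on general monotone sequences. Fix $s,\gamma>0$ and $B\ge0$, and put $R=BH/\gamma$.

A *pass of length $T'$ with threshold $\theta$* is a sequence $p_0,\dots,p_{T'}$ with increments $d_t=p_t-p_{t-1}\in[0,s]^n$, together with vectors $z_t\in Z(p_t)$, such that

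$$\sum_{t>\tau}(z_t(j)-\theta+\gamma)\,d_t(j)\ge-B,\tag{3.1}$$

$$\sum_{t>\tau}(z_t(j)-\theta-\gamma)\,(s-d_t(j))\le B\tag{3.2}$$

for all $j\in N$ and $0\le\tau\le T'$. These conditions bound the regret of each component against standing still and against moving at full speed. The idea of choosing increments by an online learning rule is used by Cutkosky–Mehta–Orabona [6] in nonconvex optimization.

**Theorem 3.1** *Let $g:\mathbb R^n\to\mathbb R$ be L♮-convex, let $x$ be an $\alpha$-minimizer with $p\le x\le p+Ts$, and assume $2R\le Ts$. Suppose that a pass of length $T$ with threshold $-\alpha-2\gamma$ leads from $p$ to $p'$, and a pass of length $2T$ with threshold $\alpha+2\gamma$ leads from $p'$ to $p''$. Then $g$ has an $(\alpha+4\gamma)$-minimizer in $[p''-3R,\ p''+R]$.*

### 3.1 Proof of Theorem 3.1

The key lemma turns the regret bounds of the separate components into an $\ell_\infty$ bound. It truncates at every level, in the manner of De Giorgi and Stampacchia, and uses the fact that a monotone component crosses each level only once.

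**Lemma 3.2** *Let $g:\mathbb R^n\to\mathbb R$ be L♮-convex, $q\in\mathbb R^n$, and $\beta\in\mathbb R$. Let $p_t\in\mathbb R^n$, $z_t\in Z(p_t)$, and scalars $c_t\ge0$ be such that $u_t=p_t-q-c_t$ satisfies $u_0\le0$ and $u_0\le u_1\le\dots\le u_{T'}$. Assume that*

(a) *$g(q+v)+\beta v(N)\ge g(q)$ whenever $0\le v\le u_{T'}^+$;*

(b) *$\sum_{t>\tau}(z_t(j)-\beta-\gamma)(u_t(j)-u_{t-1}(j))\ge-B$ for all $j\in N$ and $0\le\tau\le T'$.*

*Then every component of $u_{T'}$ is at most $R$.*

*Proof* We first prove the following claim.

**Claim:** For every $a\ge0$,

$$\gamma\sum_{j\in N}(u_{T'}(j)-a)^+\le B\,|\{j\mid u_{T'}(j)>a\}|.$$

[Proof of Claim] Put $v_t=(u_t-a)^+$ and $\Delta_t=v_t-v_{t-1}\ge0$, so that $v_0=0$. With $\lambda=a+c_t$ we have

$$(q+v_{t-1}+\lambda)\wedge p_t=p_t-\Delta_t,\qquad (q+v_{t-1})\vee(p_t-\lambda)=q+v_t .$$

By (1.1) and $-z_t\in\partial g(p_t)$,

$$g(q+v_t)-g(q+v_{t-1})\le g(p_t)-g(p_t-\Delta_t)\le-\langle z_t,\Delta_t\rangle .$$

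Summing over $t$ and using (a), we obtain

$$\sum_{j\in N}\sum_t(z_t(j)-\beta-\gamma)\Delta_t(j)\le-\gamma\,v_{T'}(N).\tag{3.3}$$

If $u_{T'}(j)\le a$, the inner sum is zero. Otherwise $\Delta_t(j)$ is zero before $u_t(j)$ crosses $a$. It is a fraction of $u_t(j)-u_{t-1}(j)$ at the crossing, and the whole of it afterwards. The inner sum is then a convex combination of two of the sums in (b), so it is at least $-B$. The claim follows from (3.3). [End of Proof of Claim]

Let $x_1\ge\dots\ge x_n$ be the components of $u_{T'}^+$, let $x_{n+1}=0$, and put $A_i=(x_1+\dots+x_i)/i$. The claim with $a=x_{i+1}$ gives $A_i-x_{i+1}\le B/\gamma$. Hence $A_n\le B/\gamma$, and

$$A_i-A_{i+1}=\frac{A_i-x_{i+1}}{i+1}\le\frac{B}{\gamma(i+1)}\qquad(i<n).$$

Adding these inequalities yields $x_1=A_1\le BH/\gamma=R$. □

It follows that a pass neither overshoots nor lags by more than $R$.

**Lemma 3.3** *Consider a pass $p_0,\dots,p_{T'}$ with threshold $\theta$, and let $q\in\mathbb R^n$.*

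(i) *Suppose that $g(q+v)+(\theta-2\gamma)v(N)\ge g(q)$ for $0\le v\le(p_{T'}-q)^+$. If $p_0\le q+\lambda$ with $\lambda\ge0$, then $p_{T'}\le q+\lambda+R$.*

(ii) *Suppose that $g(q-v)-(\theta+2\gamma)v(N)\ge g(q)$ for $0\le v\le(q-p_{T'})^+$. If $q\le p_0+T's$, then $q\le p_{T'}+R$.*

*Proof* For (i), apply Lemma 3.2 with $c_t=\lambda$ and $\beta=\theta-2\gamma$. Condition (b) is (3.1).

For (ii), apply it to the L♮-convex function $p\mapsto g(-p)$ and the vectors $-p_t,-z_t,-q$, with $c_t=(T'-t)s$ and $\beta=-\theta-2\gamma$. Then $u_t=q-p_t-(T'-t)s$ has increments $s-d_t\ge0$, and condition (b) is (3.2). □

Call $x$ *$\alpha$-upper* if $g(x+v)+\alpha v(N)\ge g(x)$ for all $v\ge0$, and *$\alpha$-lower* if $g(x-v)+\alpha v(N)\ge g(x)$ for all $v\ge0$. By (1.2), an $\alpha$-minimizer has both properties. Both persist when $\alpha$ increases.

**Lemma 3.4** *Let $\lambda\ge0$ and $u\in\mathbb R^n$. Suppose that $x$ is $\alpha$-upper and $u'=u\wedge(x+\lambda)$, or that $x$ is $\alpha$-lower and $u'=u\vee(x-\lambda)$. Then $g(u')\le g(u)+\alpha\|u-u'\|_1$.*

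*Proof* In the first case, (1.1) gives

$$g(x)+g(u)\ge g(u')+g(x+u-u')\ge g(u')+g(x)-\alpha\|u-u'\|_1 .$$

The second case is symmetric. □

By compactness, Lemma 3.4 has the following consequences for $\lambda\ge0$.

- **(U)** If $x$ is $\alpha$-upper and $p\le x+\lambda$, then $g(u)+\alpha u(N)$ attains its minimum over $\{u\ge p\}$ at an $\alpha$-upper point $u\le x+\lambda$.
- **(L)** If $x$ is $\alpha$-lower and $p\ge x-\lambda$, then $g(u)-\alpha u(N)$ attains its minimum over $\{u\le p\}$ at an $\alpha$-lower point $u\ge x-\lambda$.

*Proof of Theorem 3.1* Put $r=Ts$ and $\alpha'=\alpha+4\gamma$. We find an $\alpha'$-lower point just below $p''$ and an $\alpha'$-upper point just above it.

Consider the first pass. Lemma 3.3(ii) with $q=x$ gives $x\le p'+R$. By (L), the function $g(u)-\alpha'u(N)$ has an $\alpha'$-lower minimizer $y\ge x-R$ over $\{u\le p'\}$. We have $p\le x\le y+R$, and $\theta-2\gamma=-\alpha'$ for this pass. Lemma 3.3(i) with $q=y$ therefore gives

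$$p'\le y+2R .$$

Now consider the second pass, for which $\theta-2\gamma=\alpha$ and $\theta+2\gamma=\alpha'$. By (L) applied to $y$, the function $g(u)-\alpha'u(N)$ has an $\alpha'$-lower minimizer $y'\ge y$ over $\{u\le p''\}$. For $0\le v\le p''-y'$ we have

$$g(y'+v)+\alpha v(N)\ge g(y'+v)-\alpha'v(N)\ge g(y').$$

Since $p'\le y'+2R$, Lemma 3.3(i) gives $p''\le y'+3R$.

Next, $p'\le p+r\le x+r$, so Lemma 3.3(i) with $q=x$ gives $p''\le x+r+R$. By (U), the function $g(u)+\alpha'u(N)$ has an $\alpha'$-upper minimizer $y''$ over $\{u\ge p''\}$ with

$$y''\le x+r+R\le p'+r+2R\le p'+2Ts .$$

Lemma 3.3(ii) with $q=y''$ gives $y''\le p''+R$.

Finally, let $x'$ minimize $g$ over $[y',y'']\subseteq[p''-3R,\,p''+R]$. For any $u\in\mathbb R^n$, put $u'=(u\wedge y'')\vee y'$. Two applications of Lemma 3.4 yield

$$g(x')\le g(u')\le g(u)+\alpha'\|u-u'\|_1\le g(u)+\alpha'\|u-x'\|_1 .$$

Hence $x'$ is an $\alpha'$-minimizer. □

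### 3.2 Proof of Theorem 1.2

Procedure Pass is the exponential weights rule for two experts, with weights kept away from zero as in [9, 11]. The next lemma is the usual estimate for that rule.

**Lemma 3.5** *If $|\theta|\le m$ and $T'\le2\mu$, then Pass$(\theta,s,T')$ satisfies (3.1) and (3.2) with $B=s(W+2)/\kappa$.*

*Proof* Fix $j$ and omit it from the notation. Put $\zeta_t=z_t-\theta$ and $\psi(w)=\log(1+e^w)$. By (1.3) we have $|\zeta_t|\le2m$, so $|\kappa\zeta_t|\le1$ and $\kappa\zeta_t^2\le\gamma$. Since $e^x-1\le x+x^2$ for $|x|\le1$,

$$\psi(w_{t-1}+\kappa\zeta_t)-\psi(w_{t-1})=\log\Big(1+\frac{d_t}{s}(e^{\kappa\zeta_t}-1)\Big)\le\frac{\kappa}{s}(\zeta_t+\gamma)d_t .$$

Truncation to $[-W,W]$ increases $\psi$ by at most $\psi(-W)\le1/(2\mu)$ in each round. Also, $0\le\psi\le W+1$ on $[-W,W]$. Summing over $t>\tau$ gives (3.1). Replacing $(w,\zeta,d)$ by $(-w,-\zeta,s-d)$ gives (3.2). □

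Suppose first that $\mu>\Lambda$, so that $\Lambda\le T\le\mu$. All thresholds have absolute value at most $\varepsilon\le m$, so Lemma 3.5 applies. It gives $4R=\Lambda s\le Ts$.

By Theorem 3.1 and induction, after iteration $i$ of Step 1 we have $r=\mu(\Lambda/T)^i$, and there is a $4i\gamma$-minimizer in $[p-r,p]$ for odd $i$, or in $[p,p+r]$ for even $i$. Step 1 uses $k-1$ phases and $(k-1)(3T+1)$ rounds, and it ends with

$$r\le\mu(\Lambda/\mu)^{(k-1)/k}\le T .$$

If $\mu\le\Lambda$, then $r=\mu\le T$ from the start. In either case, Step 2 begins with an $\varepsilon$-minimizer $x$ satisfying $\lambda:=\|x-c\|_\infty\le T+1$.

The function $h=g+\varepsilon\|\cdot-c\|_1$ is L♮-convex, being the sum of $g$ and a separable convex function. The box $[x-\lambda,x+\lambda]$ contains $c$. Truncating a vector $u$ to a vector $u'$ in this box reduces $\|\cdot-c\|_1$ by exactly $\|u-u'\|_1$, so $h(u')\le h(u)$ by Lemma 3.4. Thus $h$ has a minimizer within distance $2\lambda$ of $c$. Since $h$ is linear on the simplices of the triangulation, it has an integer minimizer within distance $2\lambda+1$.

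By Proposition 1.1, Step 2 takes $O(T)$ rounds. It adds only one reversal. Its output $p$ minimizes $h$, and hence satisfies (1.2).

If $g$ is integer-valued and $\varepsilon<1/n$, then (1.2) gives $g(p\pm\chi_X)-g(p)>-1$ for every $X\subseteq N$. These differences are therefore nonnegative, which is the optimality criterion for L♮-convex functions [12, Theorem 7.14]. □

### 3.3 Proof of Theorem 1.4

Put $z(p)=-\nabla g(p)$ and $F(p)=p+z(p)$. We first show that

$$p\le q+\lambda,\ \ \lambda\ge0\quad\Longrightarrow\quad F(p)\le F(q)+\lambda.\tag{3.4}$$

Fix $j$. By smoothness, raising $p(j)$ does not decrease the $j$th component of $F(p)$, so we may assume $p(j)=q(j)+\lambda$. For $t>0$, inequality (1.1) gives

$$g(q-t\chi_{\{j\}})+g(p)\ge g(p-t\chi_{\{j\}})+g(q).$$

Hence $\partial_jg(p)\ge\partial_jg(q)$, which proves (3.4). In particular, $z$ is 2-Lipschitz in the $\ell_\infty$-norm.

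In this subsection let $\gamma=\varepsilon/(8k)$, $\delta=\gamma/4$, and $I=\lceil\log_2(8\mu/\gamma)\rceil$. Write $\tilde z$ for a report with error at most $\delta$, and assume $s\le\mu$.

We replace Procedure Pass by an inertial proximal step, as in [1], computed from below so that all queries increase. Set $d_0=0$. Given $p_{t-1}$ and $d_{t-1}$, start from $y_0=0$ and compute

$$y_{i+1}=y_i\vee\Big[\tfrac12\big(y_i+\tilde z(p_{t-1}+y_i)+d_{t-1}-\theta\big)\Big]_0^s\qquad(0\le i<I).\tag{3.5}$$

Then set $d_t=y_I$ and $p_t=p_{t-1}+d_t$.

**Lemma 3.6** *This rule satisfies (3.1) and (3.2) with $z_t=z(p_t)$ and $B=s^2/2$.*

*Proof* Suppose that $d_t(j)>0$, and consider the iteration of (3.5) in which component $j$ reached its final value. Since $F$ is monotone,

$$2d_t(j)\le d_t(j)+z_t(j)+d_{t-1}(j)-\theta+\delta .$$

Consequently, omitting $j$,

$$(z_t-\theta+\gamma)d_t\ge(d_t-d_{t-1})d_t\ge\tfrac12(d_t^2-d_{t-1}^2).$$

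These inequalities also hold when $d_t(j)=0$. Summation gives (3.1).

By (3.4), $\|y_{i+1}-y_i\|_\infty\le\frac12\|y_i-y_{i-1}\|_\infty+\delta$. Hence $\|y_I-y_{I-1}\|_\infty\le2^{1-I}s+2\delta\le3\gamma/4$. If $d_t(j)<s$, the last iteration of (3.5) and (3.4) give

$$2d_t(j)\ge d_t(j)+z_t(j)+d_{t-1}(j)-\theta-\gamma .$$

Thus, omitting $j$ and including the case $d_t(j)=s$,

$$(z_t-\theta-\gamma)(s-d_t)\le(d_t-d_{t-1})(s-d_t)\le\tfrac12\big((s-d_{t-1})^2-(s-d_t)^2\big).$$

Summation gives (3.2). □

Let $K=4\mu/\varepsilon$ and $T=\lceil2\sqrt{kH}\,K^{a_k}\rceil$. Run $k$ iterations of Step 1 of MultiPhase with these passes, updating $r$ to $4R=2Hs^2/\gamma$, and omit Step 2.

Put $Q=T^2/(4kH)\ge K^{2a_k}$. The quantity $\rho=4r/\varepsilon$ starts at $K$, and each iteration replaces it by $\rho^2/Q$. Since $Q\ge K$, it never increases, so $4R\le Ts$ and Theorem 3.1 applies every time. After $k$ iterations,

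$$\rho=K^{2^k}/Q^{2^k-1}\le1 .$$

The last announced vector $p$ is therefore within distance $\varepsilon/4$ of an $(\varepsilon/2)$-minimizer. As $z$ is 2-Lipschitz, $\|z(p)\|_\infty\le\varepsilon$. The number of rounds is $k(3TI+1)$. □

### 3.4 Proof of Proposition 1.5

We use Nesterov's chain construction [16] and hide the chain by a random partition, a device used for submodular functions in [5].

Let $\ell=\lfloor\frac12\sqrt{\mu/\varepsilon}\rfloor$, which we may assume is at least $4$, and put $G=2\ell\varepsilon$. Let $\varphi$ be a convex function with $\varphi'(x)=[x]_{-2G}^{2G}$. Take $n=(\ell+1)M$, and partition $N$ uniformly at random into blocks $A_0,\dots,A_\ell$ of size $M$. Define

$$g(p)=\frac1{2M}\sum_{i=1}^{\ell}\ \sum_{j\in A_{i-1}}\sum_{j'\in A_i}\varphi(p(j)-p(j'))-G\,p(A_0)+G\,p(A_\ell).$$

This function is smooth and L♮-convex. Its gradient vanishes at the vector with value $2G(\ell-i)$ on $A_i$, which lies in $[0,\mu]^n$.

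Consider a round $t\le\ell/2-1$ with announced vector $p$. Call $A_t,\dots,A_{\ell-t}$ *hidden*, and let $U$ be their union. For $S\subseteq N$, let $h_S(j)$ be the average of $\varphi'(p(j)-p(j'))$ over $j'\in S$.

Apart from the constants $\pm G$, the derivative $\partial_jg(p)$ is half the sum of $h_A(j)$ over the blocks $A$ adjacent to the block of $j$. We report it with $h_A$ replaced by $h_U$ for every hidden block $A$. This report depends only on the non-hidden blocks and on $A_t$ and $A_{\ell-t}$. By induction, given the non-hidden blocks and the earlier reports, the hidden blocks form a uniformly random partition of $U$.

Since $\varphi'$ is odd, $h_U$ has average zero on $U$. By Hoeffding's inequality for sampling without replacement, each of the inequalities

$$|h_A(j)-h_U(j)|\le\delta\quad(j\in N,\ A\text{ hidden}),\qquad \Big|\frac1M\sum_{j\in A_t}h_U(j)\Big|\le\delta$$

fails with probability at most $2\exp(-M\delta^2/(8G^2))$. There are $O(\ell^3M)$ such inequalities over all these rounds. Hence, for some $M$ polynomial in $\mu/\delta$, there is a partition for which all of them hold.

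For this partition every report has error at most $\delta$. Moreover, in round $t$,

$$\frac1M\sum_{j\in A_0\cup\dots\cup A_t}\partial_jg(p)=-G+\frac1{2M}\sum_{j\in A_t}h_{A_{t+1}}(j)\le-G+\delta<-(t+1)\varepsilon .$$

Thus no vector announced in the first $\lfloor\ell/2\rfloor-1$ rounds is an $\varepsilon$-minimizer. □

## 4 Concluding Remark

The linear bound for TwoPhase comes from its unit steps. Once a box containing a minimizer is known, a single reversal reduces the exponent of $\mu$ to $1/2$ for functions with bounded slopes. Unlike TwoPhase, our algorithms need this box, start from its lower corner, and may announce non-integer vectors along the way.

Two questions remain open. Theorem 1.2 is optimal in the exponent of $\mu$, but we do not know the best dependence on $m/\varepsilon$. For smooth functions with inexact reports and a fixed $k\ge2$, our results place the optimal exponent of $\mu/\varepsilon$, among bounds polylogarithmic in $n$, between $1/2$ and $a_k$.
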